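# Query Learning of Regular Tree Languages: How to Avoid Wasted Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drewes and Högberg showed that the minimal partial automaton of a regular tree language can be learned from a minimally adequate teacher in time $O(rnd(n+m))$, using $d+n+1$ equivalence queries. Here the automaton has $n$ states, $d$ transitions, and symbols of rank at most $r$, and counter-examples have size at most $m$. We reduce the running time to $O(d(n+m))$, which is optimal for $m\ge n$. We also determine the exact number of equivalence queries needed by an efficient deterministic learner. If $F$ is the set of final states, then $d-n+|F|+1$ of them suffice in polynomial time, whereas saving one more requires exponentially many membership queries. This settles a conjecture of Drewes and Högberg in a sharp form.

## 1. Introduction

An algorithm for grammatical inference has indirect access to a language $U$ and must produce a finite description of it. In Angluin's model [Ang2], access is provided by a *minimally adequate teacher*. The learner may ask whether an object belongs to $U$ (a *membership query*) and whether an automaton recognizes $U$ (an *equivalence query*). An incorrect automaton is answered with a counter-example.

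Sakakibara [Sak] carried Angluin's algorithm over to total tree automata; see also [DH1]. A total automaton can be exponentially larger than the partial one obtained by deleting its dead state. Drewes and Högberg [DH2] were able to learn the minimal partial automaton $A=(\Sigma,Q,\delta,F)$ directly. Let $n=|Q|$ and $d=|\delta|$, let $r\geq 1$ bound the ranks in $A$, and let $m$ and $M$ be the maximum and the total size of the counter-examples. Their main theorem [DH2, Theorem 4.8] gives the running time $O(rnd(n+m))$. Their learner asks up to $d+n+1$ equivalence queries, and they conjectured that this cannot be avoided without losing efficiency.

The approach was later extended to weighted automata [Mal], and Drewes, Högberg, and Maletti [DHM] replaced its observation table by an observation tree; see [Dre] for a survey. Marušić and Worrell [MW] gave upper and lower bounds for multiplicity tree automata, measured by the full transition table. Kopystiański and Otop [KO] save equivalence queries by giving the learner additional advice. For string automata, lower bounds and trade-offs between the two kinds of queries appear in [BDGW] and [KGV].

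Our results are expressed by means of the *cyclomatic number*
$$\mu=\mu(A)=d-n+|F|.$$
It never exceeds $d$ and can be much smaller. For instance, $\mu=1$ whenever $U$ consists of a single tree. We present two learners.

| Learner | Equivalence queries | Membership queries | Time |
|---|---|---|---|
| [DH2] | $d+n+1$ | $O(nd+M)$ | $O(rnd(n+m))$ |
| fast (Theorem 4.6) | $\mu+n$ | $O(nd+n\log m)$ | $O(d(n+m))$ |
| cautious (Theorem 4.7) | $\mu+1$ | $O(d(n^2+d)+n\log m)$ | $O(dm+rd(n^2+d))$ |

The cautious learner stays within the time bound of [DH2] whenever $d=O(n(n+m))$. This includes every fixed alphabet of rank at most two.

The learner of [DH2] collects a set $S$ of trees representing states and a set $R$ of trees representing transitions. By contradiction backtracking [Sha], it extracts from each counter-example either a new transition or a new state. There is room for improvement in two places.

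1. Looking up a transition costs $O(rn)$ steps, and the automaton is rebuilt whenever a context is added. Both costs disappear if states keep their names throughout the run. We combine this with the decision trees of [KV] and [DHM], and with the binary search of Rivest and Schapire [RS]. These ingredients are known, but we are not aware of an earlier statement of the resulting time bound.

2. An equivalence query may be spent merely on discovering that two trees are inequivalent. Our main contribution is a way to prevent this. We keep, for every transition, a context proving that it is useful, and arrange that the cyclomatic number never decreases from one proposed automaton to the next. The cautious learner also tests each automaton by membership queries before proposing it. The tests are chosen so that any subsequent correction must increase the cyclomatic number.

   The closest earlier results in this respect are those of Angluin [Ang1] and Besombes and Marion [BM]. They show that membership queries suffice if a sample exercising *all* useful transitions is given. Our tests have to work while transitions are still missing.

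We complement the algorithms by lower bounds for deterministic learners. The number $\mu+1$ is exact: with only $\mu$ equivalence queries, exponentially many membership queries are needed. With $\mu+1$ of them, $\Omega(d^2)$ membership queries are needed, so no learner has the query bounds of both of ours. With $\mu+n$ of them, $\Omega(nd)$ are needed. Finally, every learner needs time $\Omega(dm)$.

Section 2 fixes the notation. Section 3 describes the learners, and Section 4 analyses them. The lower bounds are proved in Section 5, and Section 6 discusses what remains open.

## 2. Trees and Tree Automata

Let $\Sigma$ be a finite ranked alphabet. Symbols of rank 0 are *constants*. We write $f[t_1,\dots,t_k]$ for the tree with root symbol $f$ of rank $k$ and *direct subtrees* $t_1,\dots,t_k$. The size of a tree is its number of nodes. For a set $S$ of trees, $\Sigma(S)$ consists of the trees all of whose direct subtrees lie in $S$.

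A *context* is a tree with exactly one occurrence of an additional constant $\square$, its *hole*. Filling the hole of $c$ with $t$ gives $c[\![t]\!]$. The truth value of $t\in U$ is written $U(t)$.

An *fta* is a deterministic, possibly partial, bottom-up tree automaton $(\Sigma,Q,\delta,F)$. A transition $(q_1\cdots q_k,f,q)$ has *arguments* $q_1,\dots,q_k$ and *target* $q$. The state reached on a tree $t$, if any, is $\delta(t)$, and $t$ is accepted if $\delta(t)\in F$. If $\delta(u)=\delta(v)$, then $c[\![u]\!]$ and $c[\![v]\!]$ are both accepted or both rejected. A state is *dead* if it occurs in no accepting computation.

Trees $u,v$ are *equivalent* if $U(c[\![u]\!])=U(c[\![v]\!])$ for all contexts $c$. A tree $t$ is *live* if $c[\![t]\!]\in U$ for some $c$. We use the Myhill–Nerode theorem in the following form (see [DH2, Section 2]).

**Lemma 2.1.** *A regular tree language $U$ is recognized by the fta whose states are the equivalence classes $[t]$ of live trees, whose transitions are $([t_1]\cdots[t_k],f,[t])$ for the live trees $t=f[t_1,\dots,t_k]$, and whose final states are the classes contained in $U$. Up to renaming, it is the only fta for $U$ with at most that many states.*

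From now on, $A$ is this *minimal partial fta* for a nonempty target language $U$. Note that $n\le d$. (Our learners identify the empty language with one query.) A run of a learner ends when the teacher accepts an automaton, and this last query is counted.

Time is measured as in [DH2], on a unit-cost random access machine whose registers are initially zero. Trees are pointer structures that may share subtrees. An automaton is a list of transitions and final states written by the learner, who may update it between queries. Handing a tree or an automaton to the teacher takes one step.

## 3. Learning a Regular Tree Language

Given a set $S$ of trees, a *step* is a context $f[s_1,\dots,\square,\dots,s_k]$ whose direct subtrees other than $\square$ belong to $S$. A context is *normal* if it is a composition of zero or more steps. It remains normal when $S$ grows.

**Definition 3.1** (Configuration). A *configuration* $T$ consists of the following.

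1. Finite sets of trees $S\subseteq R\subseteq\Sigma(S)$.
2. A binary decision tree $D$ whose inner nodes are labelled with contexts and whose leaves are the elements of $S$. A tree $u$ is *sifted* by starting at the root and branching, at a node labelled $c$, according to $U(c[\![u]\!])$. The leaf reached is $\mathit{rep}(u)$. We require $\mathit{rep}(s)=s$ for $s\in S$.
3. For every $t\in R$ a *witness*, that is, a context $c_t$ with $c_t[\![t]\!]\in U$.
4. A set of *certified* trees in $R$. The witness of a certified tree is normal.

The sets $S$ and $R$ are those of [DH2], and witnesses correspond to the signs of life used for weighted automata [Mal], [DHM].

The *hypothesis* $H_T$ has state set $S$ and final states $S\cap U$. Its transition set $\delta_T$ contains $(s_1\cdots s_k,f,\mathit{rep}(t))$ for every $t=f[s_1,\dots,s_k]\in R$.

**Lemma 3.2.** *In every configuration, $\delta_T(t)=\mathit{rep}(t)$ for all $t\in R$. Moreover, $|S|\le n$ and $|R|\le d$. If $H_T$ recognizes $U$, then it equals $A$ up to renaming.*

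*Proof.* The first claim follows by induction on $t$, since its direct subtrees are states $s$ with $\mathit{rep}(s)=s$. Distinct states are inequivalent, as shown by the context at which their paths in $D$ part. Hence the trees in $R$, which are live, represent distinct transitions of $A$. The remaining claims follow from Lemma 2.1. □

A *token* is a certified tree in $R\setminus S$. Let the witness of a token $t$ consist of the steps $e_0,\dots,e_{p-1}$, listed from the hole upwards. We put
$$t_0=t,\qquad t_{i+1}=e_i[\![t_i]\!]\quad(0\le i<p),\qquad e_p=\square,$$
and call $t_0,\dots,t_p$ the *track* of $t$. For a second token $t'$ we use primed symbols. Note that $t_p\in U$. Since $S$ is closed under subtrees, no $t_i$ belongs to $S$. Furthermore, $t$ is the only subtree of $t_i$ in $\Sigma(S)\setminus S$, so distinct tokens have disjoint tracks.

A configuration is enlarged by two operations.

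- ADD$(t,c)$ requires $t\in\Sigma(S)\setminus R$ and $c[\![t]\!]\in U$. It inserts $t$ into $R$, uncertified and with witness $c$. If $S$ is empty, $t$ also becomes the first state and the only leaf of $D$.
- SPLIT$(t,c)$ requires $t\in R\setminus S$ and $U(c[\![t]\!])\ne U(c[\![s]\!])$, where $s=\mathit{rep}(t)$. It inserts $t$ into $S$ and replaces the leaf $s$ by a node labelled $c$ with the leaves $s$ and $t$. If $t$ was a token with $p\ge1$, the token *moves*: $t_1$ is inserted into $R$, certified and with the witness composed of $e_1,\dots,e_{p-1}$.

In the last case $t_1$ is new, because its direct subtree $t$ was not a state before. Both operations preserve Definition 3.1.

Since $D$ grows only at its leaves, trees taking the same path in a later decision tree also did so earlier. Thus, if $S\neq\emptyset$ and $\mathit{rep}'$ belongs to a later configuration, then
$$\mathit{rep}(\mathit{rep}'(u))=\mathit{rep}(u)\quad\text{for every tree }u. \tag{1}$$

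We next explain how counter-examples are used. The *reduction* $x_0,\dots,x_\ell$ of a tree $x=x_0$ is obtained by visiting its nodes in postorder. When a node is visited, the current subtree $t$ at that node lies in $\Sigma(S)$. If $t\in R$, we replace it by $\mathit{rep}(t)$ to obtain the next tree. Otherwise we stop. By Lemma 3.2, $H_T$ gives the same answer on all $x_j$.

If $U(x_0)\neq U(x_\ell)$, binary search finds consecutive trees $c[\![t]\!]$ and $c[\![\mathit{rep}(t)]\!]$ of which exactly one is in $U$. Then $t\notin S$, and we call SPLIT$(t,c)$. We refer to this as *bisecting* the reduction.

For a tree $x$ misclassified by $H_T$, the procedure EXTEND$(x)$ bisects the reduction of $x$ if $U(x_\ell)\ne U(x)$. Otherwise $x_\ell$ is misclassified as well, and hence is not a state. The reduction has therefore stopped at $x_\ell=c[\![t]\!]$ with $t\in\Sigma(S)\setminus R$. This tree is rejected by $H_T$, so it belongs to $U$, and EXTEND calls ADD$(t,c)$.

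Both learners have the following structure.

```
T := the empty configuration;
loop
    submit H_T as an equivalence query;
    if it is accepted then return H_T;
    x := the counter-example received;
    while some rule applies do apply the first such rule
end loop
```

The **fast learner** has two rules. The first reuses counter-examples, as suggested in [DH2, Section 5].

**(R1)** If $H_T$ misclassifies $x$, call EXTEND$(x)$.

**(R2)** If some $t\in R$ is uncertified, run $H_T$ on $c_t[\![t]\!]$. If this tree is rejected, apply EXTEND to it. Otherwise, obtain a normal context $c$ from $c_t$ by replacing every subtree $u$ that branches off the path to the hole with $\delta_T(u)$. Then $H_T$ accepts $c[\![t]\!]$. If $c[\![t]\!]\notin U$, apply EXTEND to it. Otherwise set $c_t:=c$ and certify $t$.

The **cautious learner** has four further rules, which need some preparation. The *exits* of a state $s$ are the steps $e$ with $e[\![s]\!]\in R$, together with $\square$ if $s\in U$. A state never loses an exit.

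The procedure PROBE$(u,v)$ is applied to a tree $u$ and a tree $v\in R$ with $\delta_T(u)=\delta_T(v)$. If $c_v[\![u]\!]\in U$, it *succeeds* and records $u$ as *promised*, with witness $c_v$. Otherwise it *fails*. In that case $H_T$ gives the same answer on $c_v[\![u]\!]\notin U$ and $c_v[\![v]\!]\in U$, and EXTEND is applied to the misclassified one.

The next procedure follows the track of a token until the hypothesis offers a way to leave it. The marks it sets are permanent.

```
procedure WALK(t)
  for i := 0, ..., p do
    if δ_T(t_i) is undefined then { EXTEND(t_p); abort };
    s_i := δ_T(t_i);
    if rep(t_i) ≠ s_i or U(t_i) ≠ U(s_i) then { SEPARATE(t_i); abort };
    if t_i is unmarked and s_i has an exit e ≠ e_i then
        if e ≠ □ then { PROBE(e[[t_i]], e[[s_i]]); abort if it fails };
        mark t_i;
    if t_i is marked or i = p then { j(t) := i; return }
```

When SEPARATE$(t_i)$ is called, some context $c$ satisfies $U(c[\![t_i]\!])\neq U(c[\![s_i]\!])$. It is either $\square$ or the context at which the paths of $t_i$ and $s_i$ in $D$ part. SEPARATE places the reduction of $t_i$, which ends in $s_i$, into $c$ and bisects it. A walk that is not aborted is *completed*.

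Suppose the walks of distinct tokens $t,t'$ have been completed in the current configuration. The tokens *meet at* $(i,i')$ if
$$i<j(t),\qquad i'<j(t'),\qquad e_i\ne e'_{i'},\qquad e_i[\![s_i]\!]=e'_{i'}[\![s'_{i'}]\!].$$
Call this last tree $v$. It belongs to $R$ because $\delta_T(t_{i+1})$ is defined. The two steps have their holes at different positions. Putting $t_i$ and $t'_{i'}$, respectively, at these positions of $v$ yields the *joint tree* $u$, which satisfies $\delta_T(u)=\delta_T(v)$.

**(R3)** If $H_T$ has a dead state $s$, call EXTEND$(c_s[\![s]\!])$.

**(R4)** If a promised tree lies in $\Sigma(S)\setminus R$, ADD it with its witness.

**(R5)** If some token $t$ has no completed walk in the current configuration, call WALK$(t)$.

**(R6)** If a pair of distinct tokens has not been *cleared*, check whether they meet. If so, call PROBE$(u,v)$ with $u,v$ as above. Unless this probe fails, the pair is cleared for the rest of the run.

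Marks, promises, and cleared pairs are not regarded as part of the configuration.

**Example 3.3.** Let $U=\{f[a,b],f[a',b],f[a,b']\}$, so that $n=5$, $d=7$, and $\mu=3$. Suppose the teacher returns these three trees in the order listed. The learner then has the states $a$, $b$, $f[a,b]$ and the tokens $a'$, $b'$, with witnesses $f[\square,b]$ and $f[a,\square]$. Its hypothesis wrongly accepts $f[a',b']$.

The fast learner spends a fourth equivalence query on discovering this. Two calls of SPLIT then move the tokens to $f[a',b]$ and $f[a,b']$, and the fifth query succeeds. The cautious learner notices that $a'$ and $b'$ meet at $(0,0)$ and probes $f[a',b']$ itself. It makes the same corrections and needs only $\mu+1=4$ equivalence queries.

## 4. Correctness and Complexity

**Lemma 4.1.** *Both learners terminate and return $A$, up to renaming. They call SPLIT $n-1$ times and change the configuration at most $3d$ times.*

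*Proof.* A change is a call of ADD, a call of SPLIT, or a certification. By Lemma 3.2 there are at most $d+n+d\le3d$ changes. Every application of a rule causes a change, completes a walk, or clears a pair. The latter two can happen only finitely often in one configuration. Every unsuccessful equivalence query is followed by (R1). Hence the learners terminate, and Lemma 3.2 identifies the result. Every state but the first is created by one call of SPLIT. □

To count equivalence queries, let $\nu$ be the number of tokens plus the number of final states. This number never decreases. Indeed, a token to which SPLIT is applied either moves or has $p=0$, in which case it becomes a final state.

At an equivalence query all trees in $R$ are certified, so $\nu=|R|-|S|+|S\cap U|$. Thus $\nu$ grows from $0$ to $\mu$ during a run. A *round* is the part of a run between two consecutive equivalence queries. It is *idle* if it leaves $\nu$ unchanged. Consequently,
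$$\text{number of equivalence queries}\ \le\ \mu+1+\text{number of idle rounds}. \tag{2}$$

**Lemma 4.2.** *Neither learner calls ADD in an idle round.*

*Proof.* Call a tree *fresh* if it is inserted by ADD during the round. Only fresh trees are ever uncertified in this round. Since $\nu$ is constant, a fresh tree can be certified only after it has become a state. It therefore enters $S$ without being a token, and so it is not in $U$.

It follows that all tokens of the round arise by moves from those present at its beginning. The direct subtrees of a tree inserted by a move are thus a former token and states that existed before the round. None of these is fresh. Hence every tree in $R$ with a fresh direct subtree is itself fresh.

Suppose there is a fresh tree. All fresh trees are certified before the round ends, so consider the last such certification, say of $t$. At this moment every fresh tree is a state, and thus its own representative. Every transition with a fresh argument therefore has a fresh target. As $t$ is fresh and no fresh state is final, $H_T$ rejects $c_t[\![t]\!]$. But then (R2) does not certify $t$, a contradiction. □

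We now turn to the cautious learner. Call a state $s$ *thin* if it has exactly one exit and this exit is a step $e$. Its *successor* is $\mathit{rep}(e[\![s]\!])$. If a walk passes index $i$ and finds $s_{i+1}$ defined, then $s_i$ is thin, with exit $e_i$ and successor $s_{i+1}$.

**Lemma 4.3.** *If $H_T$ has no dead state, the successor relation forms a forest. In particular, the states $s_0,s_1,\dots$ found by a walk are pairwise distinct, and two tokens meet at no more than one pair of indices.*

*Proof.* In an accepting computation, a node carrying a thin state has a parent, which carries the successor. The states on a cycle of successors would therefore be dead. So every walk follows a path towards a root of a forest. If two tokens meet at $(i,i')$, then $s_i\ne s'_{i'}$, because their only exits differ, whereas $s_{i+1}=s'_{i'+1}$. Two such paths merge at most once. □

Rule (R6) clears each pair only once. The next lemma shows that this is enough.

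**Lemma 4.4.** *If two tokens meet when an equivalence query is asked, then their joint tree is promised.*

*Proof.* Let $t,t'$ meet at $(i,i')$, and consider the earlier moment at which the pair was cleared. Both walks were completed in that configuration, because (R5) did not apply. As marks are permanent, $j(t)$ and $j(t')$ were at least as large as they are now.

The present state $s_i=\mathit{rep}(t_i)$ is a direct subtree of $e'_{i'}$. It was therefore a state already at the earlier moment. By (1), it was the representative of $t_i$ then, too. The same holds for $s'_{i'}$ and $t'_{i'}$. So the tokens met at $(i,i')$ at that moment, and by Lemma 4.3 nowhere else. Their joint tree was thus probed successfully. □

The following lemma is the central one.

**Lemma 4.5.** *The cautious learner has no idle round.*

*Proof.* Suppose an idle round leads from $T$ to $T'$, with sets $S',R'$ and representatives $\mathit{rep}'$. Tokens, tracks, marks, $\mathit{rep}$, and the states $s_i$ refer to the beginning of the round. Let $N=S'\setminus S$.

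By Lemma 4.2 the configuration changes only through SPLIT, applied to tokens; in particular $S\ne\emptyset$. Hence $N$ is a union of initial segments of tracks, and
$$R'=R\cup\{e_i[\![t_i]\!]\mid t\text{ is a token},\ t_i\in N,\ i<p\}. \tag{3}$$
Every tree in $R'\setminus R$ thus has exactly one direct subtree in $N$. Moreover, $t_i\in N\cap U$ implies $i=p$, since otherwise the SPLIT of $t_i$ would have increased $\nu$. So $e_i$ is the only exit in $T'$ of a state $t_i\in N$.

We first show that no $t_i\in N$ is marked. Suppose it was marked on account of an exit $e\neq e_i$. If $e=\square$, then $t_i\in U$. Otherwise $e[\![t_i]\!]$ is promised and lies in $\Sigma(S')$, so it belongs to $R'$ by (R4). In both cases $e$ is a second exit of $t_i$ in $T'$, which is impossible.

Hence, for every $t_i\in N$, the completed walk of $t$ in $T$ reaches index $i$ and leaves $t_i$ unmarked. This gives:

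(a) $\mathit{rep}(t_i)=s_i$ and $U(t_i)=U(s_i)$, and $s_i$ has no exit in $T$ other than $e_i$;

(b) if $i<p$, then $i<j(t)$, $e_i[\![s_i]\!]\in R$, and $\mathit{rep}(t_{i+1})=\mathit{rep}(e_i[\![s_i]\!])$.

Now let $q_1,\dots,q_k\in S'$, and put
$$u=f[q_1,\dots,q_k],\qquad v=f[\mathit{rep}(q_1),\dots,\mathit{rep}(q_k)].$$
We claim that $u\in R'$ if and only if $v\in R$, and that in this case $\mathit{rep}(u)=\mathit{rep}(v)$. There are three cases.

*No $q_a$ lies in $N$.* Then $u=v$, and the claim follows from (3).

*There is exactly one index $a$ with $q_a\in N$.* Then $u=e[\![t_i]\!]$ and $v=e[\![s_i]\!]$ for a step $e$ over $S$ and some $t_i\in N$. If $e\neq e_i$, then $u\notin R'$ by (3), and $v\notin R$ by (a). If $e=e_i$, then $i<p$, and the claim follows from (3) and (b).

*There are indices $a\ne b$ with $q_a=t_i\in N$ and $q_b=t'_{i'}\in N$.* Then $u\notin R'$. Assume $v\in R$. Replacing the $a$th direct subtree of $v$ by $\square$ gives an exit of $s_i$, which must be $e_i$ by (a). Replacing the $b$th gives $e'_{i'}$. Hence these are distinct steps with $e_i[\![s_i]\!]=v=e'_{i'}[\![s'_{i'}]\!]$, and by (b) we have $i<j(t)$ and $i'<j(t')$. If $t=t'$, then $i\neq i'$ and $s_{i+1}=s_{i'+1}$, contrary to Lemma 4.3. So $t$ and $t'$ are distinct tokens that meet. Their joint tree is promised by Lemma 4.4 and lies in $\Sigma(S')$, so it belongs to $R'$ by (R4). But it has two direct subtrees in $N$, contradicting (3). Thus $v\notin R$.

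This proves the claim. Together with (1), it yields by induction on a tree $y$ that $\delta_{T'}(y)$ is defined if and only if $\delta_T(y)$ is, and that then $\mathit{rep}(\delta_{T'}(y))=\delta_T(y)$. By (a), $U(q)=U(\mathit{rep}(q))$ for all $q\in S'$. So $H_T$ and $H_{T'}$ recognize the same language. But then $H_{T'}$ misclassifies the teacher's counter-example, and (R1) prevents the round from ending. □

We can now prove the two main theorems.

**Theorem 4.6.** *The fast learner returns the minimal partial fta of $U$ in time $O(d(n+m))$. It asks at most $\mu+n=d+|F|$ equivalence queries and $O(nd+n\log m)$ membership queries.*

*Proof.* Every round calls EXTEND, so by Lemma 4.2 every idle round calls SPLIT. There are thus at most $n-1$ idle rounds, and (2) gives the bound on equivalence queries.

States are numbered in the order of their creation. A tree $f[s_1,\dots,s_k]\in R$ is stored in a trie, under the word consisting of $f$ and the numbers of $s_1,\dots,s_k$. This word never changes. The children of the root are kept in an array indexed by symbols. For any other trie node, with number $a$, the child for state number $b$ is kept at position $\binom{a+b+1}{2}+b$ of a second array. The binomial coefficients are tabulated by additions as the numbers grow. Inserting or looking up a transition of rank $k$ then takes $O(k+1)$ steps.

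We store $\mathit{rep}(t)$ with every $t\in R$. A new tree is sifted in $O(n)$ steps. After a SPLIT we scan $R$ and ask one membership query for each tree at the affected leaf. Keeping $H_T$ up to date in this way takes $O(nd)$ steps and queries in total, apart from writing down the new transitions.

Every state is represented by one shared node. Any other tree or context consists of private nodes and pointers to states. Its *weight* is the number of these nodes and pointers. Evaluating, copying, or reducing it takes time linear in its weight. So does bisecting: a replacement is made or undone by changing one pointer, and the distances travelled by the binary search decrease geometrically.

Count a tree of rank $k$ in $R$ with weight $k+1$. Then all trees $c_t[\![t]\!]$ and all arguments of EXTEND have weight at most $m$. This holds by induction, because the teacher's counter-examples do, and because reduction, the normalization in (R2), and the move of a token do not increase weights.

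Apart from the maintenance of $\mathit{rep}$, selecting and applying a rule therefore takes time $O(m)$. It needs $O(1)$ membership queries, plus $\lceil\log_2m\rceil$ if it ends in a SPLIT. Every application changes the configuration, so Lemma 4.1 gives the stated bounds. □

**Theorem 4.7.** *The cautious learner returns the minimal partial fta of $U$ after at most*
$$\mu+1=d-n+|F|+1$$
*equivalence queries. It asks $O(d(n^2+d)+n\log m)$ membership queries and runs in time $O(dm+rd(n^2+d))$.*

*Proof.* The first statement follows from (2) and Lemmas 4.1 and 4.5. For the rest we use the data structures of the previous proof.

The trees $c_t[\![t]\!]$ still have weight at most $m$. To see this, note that a promised tree $u$, once it lies in $\Sigma(S)$, has the same weight as the tree $v$ whose witness it inherits. The only heavier arguments of EXTEND are the trees $c_v[\![u]\!]$ of failed probes. They have weight at most $3m$ and are accepted by $H_T$, so they lead to SPLIT rather than ADD. In particular, every bisected reduction has length $O(m)$.

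There are at most $d$ tokens during a run. By Lemma 4.3, the walks of a token inspect only the first $n$ trees of its track. For each of these trees we remember its membership in $U$ and how far it has been sifted. This costs $O(dn^2)$ queries and steps in total. There are at most $dn$ successful probes in walks, at most $d^2$ in (R6), and $O(d)$ failed probes. All other queries are counted as in Theorem 4.6. This proves the bound on membership queries.

It remains to bound the additional time.

- A context created by SEPARATE exceeds an earlier context of $D$, or $\square$, in weight by $O(rn)$. All contexts in $D$ thus have weight $O(m+rn^2)$, and constructing them costs $O(nm+rn^3)$.
- Dead states are found by a backward search from the final states. This takes $O(rd)$ steps per change, and $O(rd^2)$ in total.
- A promise waits for one or two track trees to become states. Track trees beyond the token enter $R$ only through its moves. We attach the promise to these trees and hand the track on when the token moves. Each promise is then examined $O(1)$ times, at a total cost of $O(rd^2)$.
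- A walk takes $O(rn)$ steps, apart from sifting and the calls of EXTEND and SEPARATE. Call it an *event* when a state is created or acquires its second exit. There are at most $2n$ events. When (R5) is reached, every state has an exit. From then until the next event, representatives, thin states, and successors stay fixed, and repeating a completed walk would give the same result. We therefore repeat it only after an event. Including the $O(d)$ aborted ones, $O(dn)$ walks are executed, at a cost of $O(rdn^2)$.
- When (R6) is first reached after an event, we tabulate where, and at which distances, the successor paths of any two states merge. One traversal of the forest per state does this in time $O(n^2)$. A pair of tokens is then handled in $O(r)$ steps. Keeping the uncleared pairs in a queue, the total cost is $O(n^3+rd^2)$.

Since $n\le d$, the sum of all costs is $O(dm+rd(n^2+d))$. □

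## 5. Lower Bounds

In this section a learner is any deterministic algorithm that learns all regular tree languages over the given alphabet. It may know the alphabet and propose ftas of any size.

The first three proofs use an adversary argument of a standard kind (compare [BDGW]). The teacher answers according to a provisional language $V$, initially empty. A tree is *settled* once it has been the subject of a membership query or has been returned as a counter-example. Each query settles at most one tree. When the learner proposes an automaton for $V$, the teacher *revises* $V$ without changing it on settled trees, and returns a tree on which it has changed.

All answers given so far are always correct for the current $V$. Hence $j$ revisions force $j+1$ equivalence queries.

We first show that $\mu+1$ is optimal, whatever the transition structure of the target. Let $B$ be a minimal partial fta with $d_B\geq1$ transitions, and let $2^h>d_B$. A *key* is a word in $01\{0,1\}^h$. We use the constants $0,1$ and, for each rank $k$ in $B$, a symbol $g_k$ of rank $k+h+2$.

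A *keyed copy* of $B$ is obtained as follows. Add non-final states $0$ and $1$, reached by the respective constants. Assign distinct keys to the transitions of $B$, and replace the transition $(q_1\cdots q_k,f,q)$ with key $\kappa$ by $(q_1\cdots q_k\kappa,g_k,q)$.

A keyed copy has two more states and two more transitions than $B$, and thus the same cyclomatic number. It is also minimal. All its states are reachable and none is dead. Every state occurring as an argument has a context in which only trees leading to that state are accepted. For states of $B$ this holds because keys are distinct, and for $0$ and $1$ because every key begins with $01$. Finally, by the minimality of $B$, at most one state does not occur as an argument.

**Theorem 5.1.** *For every learner there is a keyed copy of $B$ on which it asks at least $\mu(B)+1$ equivalence queries, or at least $2^h-d_B$ queries in total.*

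*Proof.* Number the states of $B$ in such a way that each is the target of a chosen *basic* transition whose arguments have smaller numbers. To *close* a set of transitions, repeatedly add the basic transitions of the arguments occurring in it. We construct a strictly increasing chain $\emptyset=\delta_0\subset\delta_1\subset\cdots$ ending in the set of all transitions.

First, for each final state in increasing order, add its basic transition and close the set. That transition is new, since only basic transitions of smaller states are present.

Then, while some transition is missing, take an accepting computation using a missing transition, and a topmost such use. Its target is final or is an argument of a transition already present. So the basic transition of this target is present, and the missing transition is not basic. Add it and close the set. Each such extension adds exactly one non-basic transition.

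The chain therefore has exactly $\mu(B)$ extensions. By induction, every transition in $\delta_j$ occurs in an accepting computation that uses only $\delta_j$.

In the $j$th revision, the teacher assigns keys to the transitions in $\delta_j\setminus\delta_{j-1}$. The new $V$ is the language accepted with the transitions keyed so far and those for $0$ and $1$. Thus $V$ grows strictly, and every added tree contains a newly assigned key.

Whenever a tree containing an unassigned key is settled, the teacher *bans* one such key. Banned keys are never assigned. A settled tree then either contains a banned key and is rejected forever, or contains only keys assigned by the time it was settled. In both cases later revisions do not affect it.

During the first $2^h-d_B$ queries at least $d_B$ keys remain unbanned, so the revisions are possible. If the learner reaches that number of queries before the last revision, the teacher assigns all remaining keys at once. □

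For example, let $B$ have one state and accept $h$ constants. Its keyed copies have three states, $d=h+2$ transitions, and rank $h+2$. A learner needs $d-1$ equivalence queries or $2^h-h$ queries altogether. So the conjecture of [DH2] is correct as regards the term $d$, while Theorem 4.7 replaces the term $n$ by $|F|-n$.

In the next two proofs, if the learner reaches the stated number of queries early, the current $V$ serves as the target. If $V$ is still empty, the first revision is carried out beforehand.

**Theorem 5.2.** *Let $k\ge1$ and $p\ge2$, and let the alphabet consist of a binary symbol $f$ and $2p^2+2pk$ constants. For every learner there is a target with $n\le4k+1$ and $d\le k(2p+3)$ on which it asks more than $\mu+k$ equivalence queries, or at least $p^2$ queries in total.*

*Proof.* The teacher builds $k$ blocks $\{f[a,b]\mid a\in X,\ b\in Y\}$, one after the other, with all the sets $X,Y$ pairwise disjoint. One revision starts a block with $|X|=|Y|=1$. The next $2p-2$ revisions add one constant each, until $|X|=|Y|=p$. Each constant chosen is unused and occurs in no settled tree of size three. A last revision deletes an unsettled tree $f[a,b]$ from the block. All this is possible while fewer than $p^2$ trees are settled.

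A finished block contributes the four states $\{a\}$, $X\setminus\{a\}$, $\{b\}$, $Y\setminus\{b\}$ and $2p+3$ transitions. An unfinished block contributes fewer of both. There is one further state, which is final. At the end, $\mu=k(2p+3)-(4k+1)+1=k(2p-1)$, and the teacher has made $2pk=\mu+k$ revisions. □

For $k=1$, this shows that $\mu+1$ equivalence queries entail $\Omega(d^2)$ membership queries, already for five states. The query bound of Theorem 4.7 is thus optimal for $d\ge n^2$, up to the term $n\log m$. The next theorem does the same for Theorem 4.6 when $d\ge 6n$.

**Theorem 5.3.** *Let $k\ge1$ and $p\ge2k+2$, and let the alphabet consist of unary symbols $y,z_1,\dots,z_k$ and $pk+2p$ constants. For every learner there is a target with $n\le k+2$ and $d\le3p$ on which it asks more than $\mu+n$ equivalence queries, or at least $pk$ queries in total.*

*Proof.* Each of the first $2p$ revisions adds an unsettled tree $y[a]$ with a new constant $a$. Each of the next $p$ revisions adds an unsettled tree $z_j[a]$, where $a$ is one of these $2p$ constants and is different every time. While fewer than $pk$ trees are settled, fewer than $p$ constants have all their trees $z_j[a]$ settled, so a suitable choice exists.

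The constants used fall into at most $k+1$ classes, and there is one further state, which is final. There are at most $2p+2k+1$ transitions. Hence $\mu+n=d+1\le3p$, whereas $3p$ revisions force $3p+1$ equivalence queries. □

Finally we consider time. In our model a learner can pass parts of a counter-example back to the teacher without reading them, so an argument is needed.

**Theorem 5.4.** *Let $p,b\ge1$, and let the alphabet consist of a binary symbol $f$ and sufficiently many constants. Every learner can be forced to spend $\Omega(pb)$ steps on a target with one state and $p+2$ transitions, while receiving only counter-examples of size $2b-1$.*

*Proof.* The target consists of all trees over $f$ and constants $a_0,\dots,a_p$, of which only $a_0$ is fixed in advance. In stage $j=1,\dots,p$, every equivalence query is answered with the same tree $x_j$. It has $b$ leaves, one labelled $a_j$ and the others $a_0$.

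The teacher postpones the choice of $a_j$ and of its position. Every leaf position that the learner accesses shows $a_0$, except the last one. At that access the stage ends, and $a_j$ is chosen as a new constant that the learner has not written into any query. During the stage, a membership query is answered positively if and only if each of its leaves is one of $a_0,\dots,a_{j-1}$ or an unaccessed leaf of $x_j$.

These answers are correct for the eventual target. The hypotheses of stage $j$ have no transition for $a_j$, so $x_j$ is a counter-example to each of them. Completing all stages takes $pb$ accesses. If the learner spends $pb$ steps before that, the teacher fixes all remaining choices at once, so finitely many constants suffice. □

Thus the worst-case time is $\Omega(dm)$, which matches Theorem 4.6 for $m\ge n$.

## 6. Conclusion

We have removed a factor $rn$ from the running time in the main theorem of [DH2]. We have also shown that $d-n+|F|+1$ is the exact number of equivalence queries needed to learn minimal partial tree automata deterministically in polynomial time.

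Some questions remain. The cautious learner spends $O(dn^2)$ membership queries on sifting tracks, and our lower bound does not account for this term. We do not know whether $O(d^2+n\log m)$ membership queries suffice together with $\mu+1$ equivalence queries when $d$ is much smaller than $n^2$. The lower bounds have been proved for deterministic learners only. Finally, our time bounds, like that of [DH2], rely on queries with shared subtrees. It would be useful to know the optimal running time when every query has to be written out in full.
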